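# THE ROUND COMPLEXITY OF FEDERATED LEARNING FOR NON-CONVEX OBJECTIVES: TWO THRESHOLDS IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Averaging (FedAvg) converges linearly, with no heterogeneity assumption, when the local losses are smooth, share a zero, and satisfy the Polyak-Łojasiewicz (PL) inequality both individually and on average. We ask whether these assumptions let *any* algorithm save communication through local computation. Let $\kappa$ be the global condition number and $1/(1-\delta)$ the local one. Once $\delta\kappa$ exceeds a constant $C$, we prove that every deterministic first-order algorithm needs $\Omega(\kappa^{1-C/(\delta\kappa)}\log(1/\epsilon))$ rounds, however many local steps it takes. With accompanying upper bounds, this locates two thresholds. First, the rate $\kappa\log(1/\epsilon)$ of plain gradient descent is optimal if and only if $\delta=\Omega(\log\kappa/\kappa)$. Local work therefore gains only a constant factor in the worst case, even if every client has condition number $1.0001$. Second, the accelerated rate $\sqrt\kappa\log(1/\epsilon)$ is attainable without convexity when $\delta\kappa$ is below a constant, and unattainable above a larger constant. The accelerated method uses local gradient *ascent*. The results cover both the *Server* and the *Decentralized* setting.

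## 1 INTRODUCTION

In federated learning (FL), $N$ clients cooperate to solve the `FL Problem:` $\min_{w\in\mathbb R^d}\Phi(w):=\frac1N\sum_{k=1}^N\Phi_k(w)$, where only client $k$ can evaluate $\Phi_k$. Since communication is expensive, FedAvg (McMahan et al., 2017) takes $T$ local steps between consecutive rounds.

For overparameterized models, it is natural to assume interpolation and the PL inequality (Bassily et al., 2018; Liu et al., 2022). Our starting point is Anonymous (n.d.); see also Maralappanavar et al. (2025). That work assumes smoothness, interpolation, a global PL inequality and a *local* PL inequality at each client. It proves that FedAvg converges in $\mathcal O(T^{3/2}\log(1/\epsilon))$ rounds with a server and $\mathcal O(T^2\log(1/\epsilon))$ rounds without one. These bounds deteriorate with $T$, although a finer analysis there points to a beneficial intermediate $T$.

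The local PL inequality gives good reason to expect a benefit, because it lets each client solve its own problem to any accuracy within one round. Indeed, if $\Phi_k$ is half the squared distance to a convex set, the local condition number is $1$ and acceleration is available. We determine how far from this ideal case any benefit survives. Our contributions are as follows.

• We prove a lower bound of $\Omega(\kappa^{1-C/(\delta\kappa)}\log(1/\epsilon))$ rounds. It allows arbitrary messages and any number of local queries, and it makes no linear-span assumption.

• We give a method that takes $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds when $\delta\kappa$ is small. We extend it to take $o(\kappa)\log(1/\epsilon)$ rounds whenever $\delta\kappa=o(\log\kappa)$.

• We transfer these results to networks. On paths, rings and tori the thresholds are unchanged, and the bounds are multiplied by the diameter.

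**Related Work:** Gradient descent takes $\mathcal O(\kappa\log(1/\epsilon))$ steps on a PL function (Karimi et al., 2016), which is optimal on one machine (Yue et al., 2023). The closest lower bound to ours is due to Bai et al. (2024). They split the function of Yue et al. across a network with spectral gap $\gamma$ and obtain $\Omega(\kappa\gamma^{-1/2}\log(1/\epsilon))$ rounds for linear-span methods. Clients in their instance have non-optimal stationary points, which the local PL inequality forbids.

Arjevani & Shamir (2015) prove $\sqrt\kappa$-type round lower bounds for strongly convex losses. Qin et al. (2022) analyze Local SGD under interpolation, and Hermant (2026) accelerates PL minimization under an additional aiming condition. Novoselov et al. (2026) study minimax rates for convex stochastic problems under interpolation, and ask whether local computation still helps under PL-type conditions. We address this question for heterogeneous clients with exact gradients.

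Table 1: Rounds, omitting the factor $\log(1/\epsilon)$. Here (s) is *Server* and (d) is *Decentralized*.

| WORK | ROUNDS | LOCAL CONDITIONING |
|---|---|---|
| Gradient descent (s) | $\mathcal O(\kappa)$ | any |
| FedAvg (Anonymous, n.d.) (s), (d) | $\mathcal O(T^{3/2})$, $\mathcal O(T^2)$, hiding $\kappa,\delta$ | local PL |
| Bai et al. (2024) (d) | $\Omega(\kappa/\sqrt\gamma)$ | local PL fails |
| Theorem 1 (s) | $\Theta(\kappa)$ | $\delta\kappa=\Omega(\log\kappa)$ |
| Theorem 1 (s) | $\Omega(\kappa^{1-C/(\delta\kappa)})$ | $\delta\kappa\ge C$ |
| Theorem 2 (s) | $o(\kappa)$ | $\delta\kappa=o(\log\kappa)$ |
| Theorem 2 (s) | $\mathcal O(\sqrt\kappa)$ | $\delta\kappa\le c$ |

## 2 THE *Server* SETTING

We consider deterministic algorithms for $N\ge2$ clients. Each of the $R$ rounds has two steps.

1. `Local updates`: Each client $k$ adaptively makes up to $T$ queries $w\mapsto(\Phi_k(w),\nabla\Phi_k(w))$, at arbitrary points.
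2. `Aggregation and Broadcast`: The clients and the server exchange arbitrary messages.

The server then outputs a point. Computation other than queries is free.

### 2.1 ASSUMPTIONS

We rescale the losses so that their common smoothness constant is $1$.

**Assumption 1.** *(Interpolation): Every $\Phi_k$ is nonnegative, and the $\Phi_k$ have a common zero.*

**Assumption 2.** *(PL inequalities): For some $\kappa\ge2$ and $\delta\in[0,1)$, and for all $w$ and $k$,*
$$\|\nabla\Phi(w)\|^2\ge\tfrac2\kappa\Phi(w),\qquad\|\nabla\Phi_k(w)\|^2\ge2(1-\delta)\Phi_k(w).$$

**Assumption 3.** *(Smoothness): Every $\nabla\Phi_k$ is $1$-Lipschitz.*

Up to normalization, these are the assumptions of Anonymous (n.d.) with one sample per client.

**Definition 1.** *(Round complexity): A point $w$ is $\epsilon$-accurate if $\Phi(w)\le\epsilon\Phi(0)$. Let $R^*=R^*(N,\kappa,\delta,\epsilon)$ be the least $R$ for which some algorithm outputs an $\epsilon$-accurate point on every instance, in every dimension $d$. The budget $T$ may be any finite number that does not depend on $d$.*

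Throughout, $c,C>0$ denote absolute constants whose values may change between occurrences.

### 2.2 Round Complexity in the *Server* Setting

**Theorem 1.** *Under Assumptions 1–3, if $\delta\kappa\ge C$ and $\epsilon\le1/16$, then*
$$R^*\ \ge\ c\,\kappa^{1-C/(\delta\kappa)}\log(1/\epsilon).$$

**Theorem 2.** *Under Assumptions 1–3, let $\epsilon\le1/2$.*

*(a) If $\delta\kappa\le52^{-2}$, then $R^*\le C\sqrt\kappa\log(1/\epsilon)$.*

*(b) For every $\delta$,*
$$R^*\ \le\ C\kappa\,\min\Big\{1,\Big(\frac{1+\delta\kappa}{\log\kappa}\Big)^{1/3}\Big\}\log(1/\epsilon).$$

*Both bounds are attained with $T=\mathcal O(N\kappa^2\log\kappa)$ and messages of $\mathcal O(d)$ real numbers.*

Together, the theorems locate both thresholds.

**Corollary 1.** *Let $\kappa\to\infty$, with $\delta$ and $\epsilon\le1/16$ allowed to depend on $\kappa$.*

*(i) $R^*=\Theta(\kappa\log(1/\epsilon))$ if and only if $\delta=\Omega(\log\kappa/\kappa)$.*

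*(ii) If $\delta\le c/\kappa$ and $\epsilon\le1/\kappa$, then $R^*=\Theta(\sqrt\kappa\log(1/\epsilon))$. If $\delta\ge C/\kappa$, then $R^*=\Omega(\kappa^{2/3}\log(1/\epsilon))$.*

**Effect of Local Updates:** Fix any local condition number greater than $1$. Then FedAvg with $T=1$ and unit step size is minimax optimal up to a constant. Tuning $T$, adding momentum and correcting drift can improve the worst case only by a constant factor. An explanation of larger gains must therefore use something beyond Assumptions 1–3, such as gradient noise, data similarity or the architecture.

**Proof Sketch of Theorem 1 and Challenges:** We hide a long chain whose links must be discovered alternately by two clients. Local PL forbids either client from getting stuck, so we give both an escape direction $y$. Their losses are roughly $\frac12(\pm y+\theta U^k(x))_+^2$, with opposite signs. Each client easily reaches zero loss by moving $y$, but these moves cancel, and joint progress requires decreasing $U^k$.

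Two difficulties remain. First, $\delta\kappa$ is governed by the squared ratio of the largest slope of $U^k$ to the smallest. For a standard chain this quantity grows linearly with the length. We build a recursive chain for which it is logarithmic, or even constant at a small cost in length (Lemmas 1–4). Second, the losses above are not uniformly smooth for large $|y|$. We must smooth them without revealing the chain and without spoiling a condition number close to $1$ (Lemma 5).

**Proof Sketch of Theorem 2 and Challenges:** The function $h_k=\sqrt{2\Phi_k}$ is $1$-Lipschitz, and gradient ascent increases it at a rate close to $1$. A long ascent thus produces a nearly tight affine lower bound on $h_k$ over a ball of radius $r$, with error $\mathcal O(\sqrt\delta\,r)$. These bounds replace convexity in a splitting method. When $\delta\kappa$ is small, one ball can contain a solution and still give a small error. Otherwise we use smaller balls to extrapolate the path of gradient descent. Every failed extrapolation certifies a turn in that path, and a path of bounded speed cannot turn at too many scales.

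## 3 THE *Decentralized* SETTING

The clients are now the vertices of a connected graph $\mathcal G$. In each round they make their local queries and then exchange arbitrary messages with their neighbors. A designated client produces the output. Define $R^*_{\mathcal G}$ as in Definition 1.

### 3.1 Round Complexity in the *Decentralized* Setting

**Assumption 4.** *The graph contains two vertex sets of equal size, at least $N/4$ each, at distance $\Delta\ge1$ from one another.*

**Theorem 3.** *Under Assumptions 1–4, if $\delta\kappa\ge C$ and $\epsilon\le1/16$, then*
$$R^*_{\mathcal G}\ge c\,\Delta\,\kappa^{1-C/(\delta\kappa)}\log(1/\epsilon).$$
*For all connected graphs and all parameters, $R^*_{\mathcal G}\le2\,\mathrm{diam}(\mathcal G)\,R^*$.*

**Corollary 2.** *If $\Delta=\Omega(\mathrm{diam}(\mathcal G))$, then Corollary 1 holds for $R^*_{\mathcal G}/\mathrm{diam}(\mathcal G)$.*

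**Effect of Network Topology:** Corollary 2 covers paths, rings and tori of fixed dimension. On a ring with any fixed $\delta>0$, the complexity is $\Theta(N\kappa\log(1/\epsilon))$. The costs of conditioning and topology multiply, even though the clients share a minimizer.

**Conclusion:** Under interpolation and the two PL inequalities, gradient descent is optimal exactly when $\delta=\Omega(\log\kappa/\kappa)$, and square-root acceleration ends at $\delta\asymp1/\kappa$. We have not determined the exact rate inside the logarithmic window between these thresholds. The lower bound covers all deterministic algorithms. Its proof also covers randomized ones that use only coordinates in which they have seen a nonzero gradient, but unrestricted randomization remains open.

## REFERENCES

Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript, n.d.

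Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *arXiv:1506.01900*, 2015.

E. Asplund. Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.*, 144, 1969.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *arXiv:2402.02569*, 2024.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. *arXiv:1811.02564*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

J. Hermant. Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition. *arXiv:2602.10022*, 2026.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

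J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 59, 2022.

S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *TMLR*, 2025.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. *arXiv:2610.38354*, 2026.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

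T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of Local SGD for over-parameterized models. *arXiv:2201.12719*, 2022.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

L. P. Vlasov. Approximative properties of sets in normed linear spaces. *Russian Math. Surveys*, 28, 1973.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *arXiv:2212.13551*, 2023.

## A APPENDIX

### A.1 NOTATION

Norms are Euclidean or operator norms. The vectors $x_+,x_-\ge0$ and $|x|$ are defined coordinatewise, with $x=x_+-x_-$. A function is $K$-smooth if its gradient is $K$-Lipschitz, and its Hessian is then understood almost everywhere. Congruences are modulo $2$. For a pair $P^1,P^2$, we write $\bar P=(P^1+P^2)/2$.

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $b(t)=\int_0^t\min(s_+,1)\,ds$.

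In the lower bound, each coordinate has an integer *rank*, and $E_t$ is the span of the coordinates of rank at most $t$. A pair $P^1,P^2$ is a *chain of length $\ell$* if
$$x\in E_t,\quad0\le t<\ell,\quad t\equiv k\quad\Longrightarrow\quad\nabla P^k(x)\in E_t.$$

### A.2 RELATED WORK

Several tools below are borrowed. Gated chains and the rotation argument follow Carmon et al. (2020), and chains with geometrically decreasing scales follow Yue et al. (2023). Splitting links by parity comes from Arjevani & Shamir (2015), and placing the two halves far apart comes from Scaman et al. (2017). Lemma 5 uses the regularization of Lasry & Lions (1986) and the convex function of Asplund (1969).

Ascending a distance-like function to detect convexity goes back to work on Chebyshev sets (Vlasov, 1973). Lemma 7 uses Peaceman–Rachford splitting (Lions & Mercier, 1979). The variance argument in Section A.4.2 is akin to those of Drucker (2013) and Qiao & Valiant (2019).

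### A.3 PROOF OF THEOREM 1

Fix an even integer $J\ge4$ and set $\sigma=1/(16\sqrt J)$. Let $\Lambda$ be a large absolute constant, fixed in Lemma 3.

An *$(m,K,\ell)$-block*, with $\ell$ even, is a pair $P^1,P^2:\mathbb R^D\to[0,\infty)$ with the following properties. Its ranks lie in $\{1,\dots,\ell\}$, and it has a distinguished coordinate $z=z(x)$ of rank $\ell$.

- **(B1)** $P^k=z$ when $z\ge m$, and $P^k\le m$ when $z\le m$. Also $|P^1-P^2|\le1$.
- **(B2)** Each $P^k$ is $\Lambda$-Lipschitz and $K$-smooth.
- **(B3)** $\|(\nabla\bar P(x))_+\|\ge\sigma$ whenever $\|x_-\|\le1$.
- **(B4)** The pair is a chain of length $\ell$.

These properties persist when $m$ is increased.

#### A.3.1 Useful Lemmas to Prove Theorem 1

**Lemma 1.** *There is a $(2,C,J)$-block.*

*Proof:* On $\mathbb R^J$, give $x_i$ rank $i$ and let $z=x_J$. Write $\xi_i=\sqrt Jx_i$ and $\xi_0=1$. Define
$$p^k=\frac1{2J}\sum_{i\equiv k}\chi(\xi_{i-1})\,\chi\Big(\frac{\xi_i+2}4\Big)+\frac1{4(1+\|x_-\|^2)}\in[0,\tfrac12],$$
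$$P^k=(1-\chi(z-1))\,p^k+\tfrac12\chi(z-1)+b(z).$$
Property (B1) is immediate. The normalized sum has partial derivatives $\mathcal O(J^{-1/2})$ and a tridiagonal Hessian with bounded entries, which gives (B2). Property (B4) follows from $\chi(0)=\chi'(0)=b'(0)=0$.

For (B3), note that $P^k$ is nondecreasing in every coordinate. If $\xi_J\ge1$, then $b'(z)\ge J^{-1/2}$. Otherwise $\chi(z-1)=0$, and there are two cases. If some $\xi_i<-1$, the last term of $p^k$ gives $\partial_iP^k\ge|x_i|/8\ge\sigma$ for both $k$. If not, take the first $i$ with $\xi_i<1$. Then $\partial_iP^k\ge1/(8\sqrt J)$ for $k\equiv i$, so $\partial_i\bar P\ge\sigma$. □

Next we build a function that selects one of $B$ blocks at a time. Let $B=2^j$ with $1\le j\le J$. Consider the binary tree of dyadic intervals $I=(\alpha,\beta]\subseteq(0,B]$, whose leaf $i$ is $(i-1,i]$.

**Lemma 2.** *For every $M\ge4$ there is a nonnegative, coordinatewise nondecreasing $C^3$ function $G$ of $Z=(Z_I)_I$ with these properties.*

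*(S1) $\|\nabla G\|\le1$, and the second and third derivatives have norm at most an absolute constant $C_0$. For each leaf $i$, $G$ does not depend on $Z_i$ in the region $Z_i\le1$.*

*(S2) $G=Z_{\rm root}+\frac32-M$ when $Z_{\rm root}\ge4MB$.*

*(S3) Suppose $Z_I\ge-1$ at all internal nodes and $\|\nabla G(Z)\|<2\sigma$. Then some leaf $i$ has $Z_i<2$ and $|G(Z)-M(i-1)|\le1$.*

*(S4) Suppose $i\in\{1,\dots,B\}$ and $Z_I=0$ for all $I$ with $\beta\ge i$. Then near $Z$, the function $G$ does not depend on those coordinates, and $G\le M(i-1)$.*

*Proof:* For $y\ge0$, put $g_I=M\alpha+y_I$ at a leaf. At a node with children $I',I''$, put
$$g_I=\max\big\{M(\alpha-1)+y_I,\ \min(g_{I'},\,g_{I''},\,M\beta+y_I/2)\big\}.\tag{1}$$
By induction $g_I\ge M\alpha$. The function $g=g_{\rm root}$ is nondecreasing and $1$-Lipschitz for the sup norm.

Let the $\xi_I$ be independent with density $\varrho\propto t^4(1-t)^4$ on $[0,1]$. Set $y_I=(Z_I+\xi_I-2)_+$ at leaves and $y_I=(Z_I+\xi_I+1)_+$ elsewhere. Define $G(Z)=\mathbb E\,g(y)$.

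*(S1).* Only the higher derivatives need an argument. Keep one derivative on the Lipschitz integrand and move the others onto the density. The variables $s_I=(\varrho'/\varrho)(\xi_I)$ and $s_I'=(\varrho''/\varrho)(\xi_I)$ are centered and have finite variance. For unit directions $u,v$, the resulting weights are
$$\sum_Iu_Is_I\qquad\text{and}\qquad\sum_{I\ne I'}u_Iv_{I'}s_Is_{I'}+\sum_Iu_Iv_Is'_I.$$
By independence, their $L^2$ norms are bounded by an absolute constant.

*(S2).* The first entry of the maximum in (1) is strictly the larger whenever $y_I>2M(|I|+1)$. Apply this at the root.

*(S3).* Almost surely there are no ties in (1), so $g$ equals an affine expression belonging to a single *active* node $I$. Suppose $I$ has a parent $\pi=(\alpha_\pi,\beta_\pi]$. The first entry is not selected at $\pi$, so $y_\pi\le2M(|\pi|+1)$. Hence
$$M\alpha\le g\le M(\beta_\pi+|\pi|+1)\le M(\alpha+5|I|).$$
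As $\xi$ varies, $g$ stays in an interval of length $1$. So at most $7$ nodes per level can be active, and
$$\|\nabla G\|_1\le\sqrt{7(J+1)}\,\|\nabla G\|<\tfrac12.$$
The gradient of the integrand is nonnegative. Its coordinates sum to at least $\frac12$ unless the active node is a leaf $i$ with $y_i=0$. This exception must therefore have positive probability for some $i$. On that event $Z_i<2$ and $g=M(i-1)$, which proves (S3).

*(S4).* Near $Z$, the leaves with $\beta\ge i$ have $y_I=0$. The internal nodes with $\beta\ge i$ have $y_I\le3<M$, so (1) reduces to its minimum there. Unfolding the recursion, $g$ is the minimum of $M(i-1)$ and of the $g_I$ over the maximal nodes with $\beta<i$. □

The next lemma lengthens a block with no loss in $\Lambda$ or $\sigma$.

**Lemma 3.** *There are absolute constants $M,\Lambda$ such that an $(m,K,\ell)$-block with $m\ge2$ yields a $(4MBm,\,K+C/m,\,B\ell)$-block. Consequently, for every $n\ge8M$ there is an $(n,C,\ell)$-block with $\ell\ge\max\{J,\,cJn^{1-C/J}\}$.*

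*Proof:* Define the clipped functions
$$Q^k=P^k-m\,b(z/m-2)\in[0,\tfrac52m].\tag{2}$$
They equal $P^k$ for $z\le2m$. For $z\ge m$ they depend only on $z$, with derivative in $[0,1]$.

Take $B$ copies $x^1,\dots,x^B$ of the variables, and add $(i-1)\ell$ to the ranks in copy $i$. Add one coordinate $z_I$, of rank $\beta\ell$, for each internal node. The new distinguished coordinate is $z_{\rm root}$. Put $Z_i=z(x^i)/m$ at leaves and $Z_I=z_I/m$ elsewhere.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. With $\gamma=\|\nabla G(Z)\|$, define
$$\tilde P^k=m\big(G(Z)+M-\tfrac32\big)+\sum_{i=1}^Bw_i(Z)\,Q^k(x^i),\qquad w_i=(1-\eta\gamma^2)\,\omega\big(G/M-i+1\big).$$
Choose $\eta\le\frac12$ small and $M$ large, so that
$$\|\nabla w_i\|\le(2\eta C_0+\|\omega'\|_\infty/M)\,\gamma\le\gamma/5.$$
Then choose $\Lambda\ge3/\sqrt\eta$, also large enough for Lemma 1.

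Near any point, at most one $w_i$ is nonzero. For that $i$ (or any $i$, if there is none),
$$\nabla\tilde P^k=A^k+w_i\nabla Q^k(x^i),\qquad A^k=\nabla G+\frac{Q^k}m\nabla w_i,\qquad\|A^k-\nabla G\|\le\frac\gamma2.\tag{3}$$
If $Z_i\le1$, the two summands of $\nabla\tilde P^k$ have disjoint supports, by (S1). If $Z_i>1$, the second summand is nonnegative and has norm at most $1$.

*(B1).* If some $w_i\ne0$, then $G\le MB$ and $\tilde P^k\le m(MB+M+1)\le4MBm$. By (S2), this cannot occur when $Z_{\rm root}\ge4MB$. If all $w_i$ vanish, use (S2) and the monotonicity of $G$. Also $|\tilde P^1-\tilde P^2|\le\sum_iw_i\le1$.

*(B2).* If $Z_i\le1$, then $\|\nabla\tilde P^k\|^2\le\frac94\gamma^2+(1-\eta\gamma^2)\Lambda^2\le\Lambda^2$. Otherwise $\|\nabla\tilde P^k\|\le\frac52\le\Lambda$. In the Hessian, the term $w_i\nabla^2Q^k$ has norm at most $K+1/m$. All other terms are $\mathcal O(1/m)$ by (S1).

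*(B3).* Since $\nabla G\ge0$, we have $\|\bar A_+\|\ge\gamma/2$. By the remarks after (3), this settles the case $\gamma\ge2\sigma$. If $\gamma<2\sigma$, then (S3) gives $Z_i<2$ and $w_i=1-\eta\gamma^2$. When $1<Z_i<2$, the partial derivative in $z(x^i)$ is at least $w_i-\gamma/2\ge\sigma$. When $Z_i\le1$, the old property (B3) shows that the positive part of the averaged gradient has squared norm at least
$$\gamma^2/4+(1-\eta\gamma^2)^2\sigma^2\ge\sigma^2.$$

*(B4).* Write $t=(i-1)\ell+t'$ with $0\le t'<\ell$, so that $t'\equiv t$. Property (S4) applies at every point of $E_t$. Near such a point, $G$ and the weights do not depend on coordinates of rank above $t$, and $w_{i'}=0$ for $i'>i$. The old property (B4) handles copy $i$.

For the last claim, start from Lemma 1 and apply the construction $\lceil s/J\rceil$ times, with values of $B$ whose product is $2^s$. The increments $C/m$ form a convergent series. We obtain $K\le C$, $\ell=J2^s$ and $m\le8M\,2^s(4M)^{s/J}$. Take the largest integer $s\ge0$ for which this last bound is at most $n$. □

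We now join $S$ blocks at decreasing scales. This produces the factor $\log(1/\epsilon)$.

**Lemma 4.** *Let $n\ge CJ$ and $S\ge1$, and let $\ell$ be as in Lemma 3. There are nonnegative functions $U^1,U^2$, with a common zero, such that:*

*(U1) $U^k$ is $C$-Lipschitz, $(U^k)^2$ is $Cn$-smooth, and $U^1=(1+\mathcal O(1/n))U^2$.*

*(U2) $\|\nabla U^1+\nabla U^2\|\ge\sigma/2$ wherever $U^1>0$.*

*(U3) The squares $(U^k)^2$ form a chain of length $S\ell$. Also $U^k(0)^2\le3$, and $U^k\ge2^{-S}$ on $E_{S\ell-1}$.*

*Proof:* Take the $(n,C,\ell)$-block and form $Q^k$ by (2) with $m=n$. Put
$$q^k(x)=Q^k(nx)/n,\qquad\psi(x)=\sqrt{n^{-2}+\|x_-\|^2}-n^{-1},$$
$$u^k(x,\tau)=\tfrac32-\chi(\tau)\,\chi(2-\psi(x))\,q^k(x)+4\Lambda\psi(x).$$
Use copies $x^0,\dots,x^{S-1}$, adding $s\ell$ to the ranks in copy $s$. Let $\tau_0=1$, and let $\tau_s=2^{s-1}z(x^{s-1})$ for $s\ge1$. Define
$$u^k_s=2^{-s}\big(u^k(2^sx^s,\tau_s)\big)_+,\qquad U^k=\Big(\sum_s(u_s^k)^2\Big)^{1/2}.$$
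Both functions vanish when $z(2^sx^s)=2$ for all $s$ and all other coordinates are zero.

*(U1).* The function $u^k$ is $C$-Lipschitz. Its middle term is $Cn$-smooth and vanishes for $\psi\ge2$. Also $\|\nabla^2\psi\|\le C/(\psi+1/n)$ and $|u^k|\le C(1+\psi)$. Thus $\|u^k\nabla^2u^k\|\le Cn$, and $(u^k)_+^2$ is $Cn$-smooth.

Rescaling preserves these bounds. Terms whose indices have the same parity involve disjoint variables, so the bounds pass to $U^k$ and its square. Finally, $u^1=u^2$ if $z(x)\ge1$. Otherwise both are at least $\frac12$, and they differ by at most $1/n$. So $u^1_s=(1+\mathcal O(1/n))u^2_s$ for every $s$.

*(U2).* The last estimate gives
$$\nabla U^1+\nabla U^2=\frac2{U^1}\sum_su^1_s\,\nabla\bar u_s+\mathcal O(1/n).\tag{4}$$
We have $-\partial_\tau\bar u\ge0$, $-\nabla\psi\ge0$, and
$$-\nabla_x\bar u=\chi(\tau)\chi(2-\psi)\nabla\bar q+\big(4\Lambda+\chi(\tau)\chi'(2-\psi)\bar q\big)(-\nabla\psi).$$
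Call $s$ *good* if $u_s^1>0$ and either $\tau_s\ge1$ or $\|(2^sx^s)_-\|>1/n$. We claim that $\|(-\nabla_x\bar u)_+\|\ge\sigma$ at $x=2^sx^s$, $\tau=\tau_s$ for good $s$.

If $\|x_-\|>1/n$, this follows from $\|\nabla\psi\|\ge1/\sqrt2$ and $\|\nabla\bar q\|\le\Lambda$. Otherwise $\chi(\tau)=\chi(2-\psi)=1$, and $u^k>0$ forces $q^k<\frac32+4\Lambda/n\le2$. The clipping is then inactive, so (B3) proves the claim.

The derivatives through $\tau$ have the same sign and cannot cancel these contributions. So the sum in (4) has squared norm at least $\sigma^2\sum_{\rm good}(u^1_s)^2$.

If all $\tau_s\ge1$, every nonzero term is good. Otherwise let $s_0$ be the first index with $\tau_{s_0}<1$. Then $s_0-1$ is good and $u^1_{s_0-1}\ge2^{-s_0}$. Any nonzero term that is not good has $s\ge s_0$ and $u_s^1\le2\cdot2^{-s}$. In both cases $(U^1)^2\le7\sum_{\rm good}(u^1_s)^2$. Hence (4) has norm at least $2\sigma/\sqrt7-\mathcal O(1/n)\ge\sigma/2$.

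*(U3).* Let $t=s\ell+t'$ with $0\le t'<\ell$. On $E_t$, the terms after $s$ have $\tau=0$ and zero gradient. Term $s$ is handled by (B4), since $\nabla\psi$ vanishes in zero coordinates. The two numerical bounds follow from $u_s^k(0)\le\frac32 2^{-s}$, and from $u^k_{S-1}\ge2^{-S}$ when $z(x^{S-1})=0$. □

The final lemma turns such a function into an almost perfectly conditioned loss.

**Lemma 5.** *Let $V\ge0$ be $\vartheta$-Lipschitz with $\vartheta\le c$, and let $V^2/2$ be $\frac1{100}$-smooth. Put $h(x,y)=(y+V(x))_+$ for $y\in\mathbb R$. There is a $(1+C\vartheta^2)$-smooth function $\varphi(x,y)$ such that*
$$\varphi=(1+\mathcal O(\vartheta^2))\frac{h^2}2,\qquad\partial_y\varphi=(1+\mathcal O(\vartheta^2))h,\qquad\|\nabla_x\varphi\|\le C\vartheta h.\tag{5}$$
*Moreover, $\varphi=h^2/2$ for $y\le3V$, and $\partial_{x_j}\varphi=0$ whenever $x_j=0$ and $\partial_j(V^2)(x)=0$.*

*Proof:* **Step 1: a smoothing that reveals no coordinate.** Double the variables. The function $\tilde V(x',x'')=V(2|x'|-2|x''|)$ is $3\vartheta$-Lipschitz. Let $\tilde h=y+\tilde V$ and $\mathcal S=\{\tilde h\le0\}$, and set
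$$\Gamma(w)=\max_v\big\{\tfrac14\mathrm{dist}(v,\mathcal S)^2-\tfrac12\|v-w\|^2\big\}.$$
The function
$$A(v)=\tfrac12\|v\|^2-\tfrac12\mathrm{dist}(v,\mathcal S)^2=\max_{p\in\mathcal S}\big\{\langle p,v\rangle-\tfrac12\|p\|^2\big\}$$
is convex. Its subdifferential at $v$ is the convex hull of the points of $\mathcal S$ nearest to $v$. Now $\Gamma+\frac12\|\cdot\|^2$ is the Fenchel conjugate of the $\frac12$-strongly convex function $\frac14\|\cdot\|^2+\frac12A$. It is therefore convex and $2$-smooth, so $\Gamma$ is $1$-smooth.

Let $\tilde h(w)>0$. Let $v$ be the maximizer and $r=\mathrm{dist}(v,\mathcal S)$. The optimality condition gives
$$g:=\nabla\Gamma(w)=v-w=(v-\bar p)/2,$$
where $\bar p$ is a convex combination of points nearest to $v$. In particular $r>0$.

For each nearest point $p$, the set $\mathcal S$ contains the cone $p+\{(\xi,\eta):\eta\le-3\vartheta\|\xi\|\}$. So $\nu=v-p$ satisfies $\|\nu_{x',x''}\|\le3\vartheta\nu_y$ and $\|\nu\|=r$. It follows that
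$$g_y=(1+\mathcal O(\vartheta^2))\,r/2,\qquad\|g_{x',x''}\|\le3\vartheta g_y.$$
We also have $r\le\tilde h(v)\le\sqrt{1+9\vartheta^2}\,r$ and $\tilde h(v)=\tilde h(w)+g_y+\mathcal O(\vartheta^2r)$. Hence $r=(2+\mathcal O(\vartheta^2))\tilde h(w)$, while $\Gamma(w)=r^2/4-\|g\|^2/2$.

Define $\varphi_{\rm far}(x,y)=\Gamma(x_+/2,x_-/2,y)$. The function $\Gamma$ is even in each doubled coordinate, so its partial derivative vanishes when that coordinate is zero. Therefore $\varphi_{\rm far}$ has a Lipschitz gradient, and $\partial_{x_j}\varphi_{\rm far}=0$ when $x_j=0$. The estimates above give (5) for $\varphi_{\rm far}$ on $\{h>0\}$. On each orthant, for a direction $e=(\xi,\eta)$,
$$|\nabla^2\varphi_{\rm far}[e,e]|\le\eta^2+\|\xi\|^2/4.\tag{6}$$

**Step 2: gluing.** On $\{h>0,\ y\le4V\}$ we have $V>0$, $h\le5V$ and $\|V\nabla^2V\|\le\frac1{50}$. There, $\varphi_{\rm near}=h^2/2$ satisfies (5). It also satisfies (6), because
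$$|\nabla^2\varphi_{\rm near}[e,e]|\le(|\eta|+\vartheta\|\xi\|)^2+\|\xi\|^2/10,$$
up to an additional term $2\vartheta|\eta|\|\xi\|$.

Let $\zeta=\chi(4-y/V)$, interpreted as the indicator of $y\le0$ where $V=0$. Put
$$\varphi=\zeta\varphi_{\rm near}+(1-\zeta)\varphi_{\rm far}.$$
On the transition region $3V\le y\le4V$ we have $h\asymp V$. Thus $|\partial_e\zeta|\le C(|\eta|+\vartheta\|\xi\|)/h$ and $\|\nabla^2\zeta\|\le C/h^2$. By (5), the difference $\varphi_{\rm near}-\varphi_{\rm far}$ is $\mathcal O(\vartheta^2h^2)$, and its derivative along $e$ is $\mathcal O(h(\vartheta^2|\eta|+\vartheta\|\xi\|))$.

The product rule now gives (5) for $\varphi$ on $\{h>0\}$, together with
$$|\nabla^2\varphi[e,e]|\le\eta^2+\tfrac14\|\xi\|^2+C\vartheta|\eta|\|\xi\|+C\vartheta^2\|e\|^2\le(1+C'\vartheta^2)\|e\|^2.$$
On $\{h=0\}$ we have $\varphi=0$, and by (5) the gradient extends continuously by zero. So the smoothness bound is global. The last two assertions follow from the definition of $\varphi$ and Step 1. □

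#### A.3.2 Completing the Proof of Theorem 1

**The losses.** Let $\theta=c/\sqrt n$, with $c$ so small that Lemma 5 applies to $V^k=\theta U^k$ with $\vartheta=C\theta$. Divide the two resulting functions by their common smoothness bound $1+C\vartheta^2$, and replace $y$ by $-y$ in the second. Call the results $\varphi_1,\varphi_2$, and give $y$ rank $0$.

These functions are $1$-smooth and nonnegative. They have a common zero and form a chain of length $S\ell$. By (5), each satisfies the local PL inequality with $\delta=C/n$.

**The global PL inequality.** Put $f=\varphi_1+\varphi_2$, $h_1=(V^1+y)_+$, $h_2=(V^2-y)_+$ and $h=\max(h_1,h_2)$. Then $f\le2h^2$.

If $|h_1-h_2|\ge\theta h$, then (5) gives $|\partial_yf|\ge c\theta h$. Otherwise both $h_k$ are positive, so
$$h_1+h_2=V^1+V^2,\qquad2y=h_1-h_2+V^2-V^1.$$
By (U1), this gives $|y|<\min_kV^k$. Both losses then take their explicit form near the point, and (U2) gives
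$$\|\nabla_xf\|\ge\tfrac\theta2\|h_1\nabla U^1+h_2\nabla U^2\|\ge\tfrac{\theta h}2\big(\tfrac\sigma2-C\theta\big)\ge c\theta\sigma h,$$
since $n\ge CJ$. In both cases, $\|\nabla f\|^2\ge cf/(nJ)$.

**The parameters.** Choose two disjoint groups of clients, of equal size at least $N/4$. Give group $k$ the loss $\varphi_k$, and give all remaining clients the zero loss. For an absolute constant $C_1\ge1$, Assumptions 1–3 hold provided $\delta\ge C_1/n$ and $\kappa\ge C_1nJ$.

Let $J$ be the largest even integer not exceeding $\min\{\delta\kappa/C_1^2,\ \log\kappa\}$, and let $n=\kappa/(C_1J)$. If $\delta\kappa$ is large enough, then so is $\kappa$, and all requirements on $J$ and $n$ hold. Lemma 3 gives
$$\ell\ge c\kappa^{1-C/J}\ge c'\kappa^{1-C'/(\delta\kappa)}.$$

Take $S=\lfloor\log_4(1/\epsilon)\rfloor-1\ge1$. By (U3), $f(0)\le3\theta^2$. On $E_{S\ell-1}$ we have $h_1+h_2\ge2\theta2^{-S}$, so
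$$f\ge0.9\,\theta^24^{-S}>\epsilon f(0).\tag{7}$$

**The resisting oracle.** Suppose information needs $\Delta$ rounds to pass between the groups. With a server, $\Delta=1$. Divide the rounds into epochs of length $\Delta$. Within an epoch, the answers given to one group cannot affect the queries of the other. Consider an algorithm with $2\lceil R/\Delta\rceil<S\ell$.

We use the losses $\varphi_k(O^\top w)$, where $O$ has orthonormal columns in a sufficiently high dimension. This preserves Assumptions 1–3. Fix the column of rank $0$ arbitrarily. For $t=1,\dots,2\lceil R/\Delta\rceil$, do the following.

1. Choose the columns of rank $t$ orthogonal to all earlier columns and queries.
2. Run the queries of group $k\equiv t$ in epoch $\lceil t/2\rceil$. Answer them as if all unchosen columns were orthogonal to them.

By the chain property, these answers involve only columns already chosen. Later choices are orthogonal to the queries, so the answers remain correct. Finally, choose the remaining columns orthogonal to all queries and to the output $\hat w$.

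Then $O^\top\hat w\in E_{S\ell-1}$, and $\hat w$ is not $\epsilon$-accurate by (7). Since $S\ell\ge4$, every successful algorithm has
$$R\ge\Delta S\ell/4.\tag{8}$$
This proves Theorem 1. □

### A.4 PROOF OF THEOREM 2

Increasing $\delta$ enlarges the class of instances, so assume $\delta\kappa\ge52^{-2}$. In this section, $\theta=\sqrt\delta$, $h_k=\sqrt{2\Phi_k}$, and
$$H=\sqrt{2\Phi}=\Big(\frac1N\sum_kh_k^2\Big)^{1/2}.$$
Smoothness and nonnegativity give $\|\nabla\Phi_k\|\le h_k$, so each $h_k$ is $1$-Lipschitz.

A step $x'=x-t\nabla\Phi(x)$ with $0\le t\le1$ satisfies $H(x)^2-H(x')^2\ge t\|\nabla\Phi(x)\|^2$. Since $\|\nabla\Phi\|\ge H/\sqrt\kappa$,
$$H(x)-H(x')\ge\frac{\|x-x'\|}{2\sqrt\kappa}.\tag{9}$$
Summing along gradient descent shows that a zero of $\Phi$ lies within $2\sqrt\kappa H(x)$ of $x$.

#### A.4.1 Useful Lemmas to Prove Theorem 2

Both lemmas assume $\delta\le\frac14$. Balls are closed.

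**Lemma 6.** *Given $x$ and $r>0$, client $k$ can find an affine function $m$ such that*
$$\|\nabla m\|\le1,\qquad m\le h_k\ \text{on }B(x,r),\qquad m(x)\ge h_k(x)-2\theta r,$$
*using $\mathcal O(\delta^{-1}\log(1/\delta))$ queries.*

*Proof:* If $h_k(x)\le2\theta r$, take $m=0$. Otherwise run gradient ascent on $\Phi_k$ with steps of length $\delta h_k$. Shorten the last step so that the total length is $s=r/(2\theta)$.

A step of length $a\le\delta h$ takes the value $h$ of $h_k$ to a value $h'$ with
$$h'^2\ge h^2+2a(1-\delta)h-a^2\ge\big(h+(1-2\delta)a\big)^2.$$
Each full step multiplies $h_k$ by at least $1+\delta/2$, and $s\le h_k(x)/(4\delta)$. This bounds the number of steps. The endpoint $z$ satisfies $\|z-x\|\le s$ and $h_k(z)\ge h_k(x)+(1-2\delta)s$.

For $w\in B(x,r)$, use $\|w-z\|\le s/2+\|w-z\|^2/(2s)$ to obtain
$$h_k(w)\ge h_k(z)-\|w-z\|\ge h_k(z)-s-\frac{r^2}{2s}+\frac{\langle z-x,\,w-x\rangle}s=:m(w).$$
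Finally, $2\delta s+r^2/(2s)=2\theta r$. □

**Lemma 7.** *There is a procedure $\mathrm{Search}(z,r,v)$ that takes $\mathcal O(1/\theta)$ rounds, with $T=\mathcal O(N\delta^{-2}\log(1/\delta))$, and returns a point $x\in B=B(z,r)$. If $\min_BH\le v$, then $H(x)\le v+13\theta r$.*

*Proof:* Put $e=4\theta r$. Lemma 6 with radius $2r$ gives, at any point of $B$, a minorant of $h_k$ on $B$ with error at most $e$ at that point. Work in $(\mathbb R^d\times\mathbb R)^N$ with the root-mean-square norm over clients. Define the closed convex set
$$\mathcal D=\Big\{(x_k,t_k)_k:\ x_1=\dots=x_N\in B,\ \ \tfrac1N\textstyle\sum_kt_k^2\le v^2\Big\}.$$
Start from $Z=(z,h_k(z))_k$, and repeat the following $\tau=\lceil2/\theta\rceil$ times.

1. The server computes the projection $X$ of $Z$ onto $\mathcal D$. It sends client $k$ the component $Y_k$ of $Y=2X-Z$.
2. Client $k$ projects $Y_k$ onto $B\times\mathbb R$, obtaining $W_k=(x,t)$. While $h_k(x)>t+2e$, it computes a minorant $m$ at $x$, intersects its current set with the epigraph of $m$, and projects $Y_k$ again.
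3. The server replaces $Z$ by $2W-Y=Z+2(W-X)$.

Return the common $x$-component $\bar x$ of the time average $\bar X$. If a client needs more than $N/(4\delta)$ cuts in one round, stop and return $z$.

Suppose $x^*\in B$ has $H(x^*)\le v$, and let $W^*=(x^*,h_k(x^*))_k$. This point lies in $\mathcal D$ and in the product of the clients' sets. Reflection in a closed convex set does not increase the distance to a point of that set. So $Z$ and $Y$ stay within $\sqrt2\,r$ of $W^*$.

Each cut moves $W_k$ by at least $e/\sqrt2$, and hence increases $\|W_k-Y_k\|^2$ by at least $e^2/2$. This quantity is at most $\|W_k^*-Y_k\|^2\le2Nr^2$. The budget of cuts is therefore never exceeded.

Telescoping step 3 gives $\|\bar W-\bar X\|\le\sqrt2\,r/\tau$. Write $\bar W_k=(\bar x_k,\bar t_k)$. Averaging a minorant taken at $\bar x_k$ over the iterates gives $h_k(\bar x_k)\le\bar t_k+3e$. Since $\bar X\in\mathcal D$ and each $h_k$ is $1$-Lipschitz,
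$$H(\bar x)\le v+3e+\sqrt2\,\|\bar W-\bar X\|\le v+13\theta r.\qquad\square$$

#### A.4.2 Completing the Proof of Theorem 2

**Part (a).** Here $\theta\sqrt\kappa=1/52$. By (9) and Lemma 7, $\mathrm{Search}(x,2\sqrt\kappa H(x),0)$ halves $H$ in $\mathcal O(\sqrt\kappa)$ rounds. Repeat this $\mathcal O(\log(1/\epsilon))$ times.

**Part (b).** Let $J=\lfloor\frac14\log_2\kappa\rfloor$. If $1+\delta\kappa>J$, gradient descent proves the bound. Otherwise $\delta\le\frac14$, and we set
$$a=\Big(\frac{1+\delta\kappa}J\Big)^{1/3},\qquad\rho=\frac a8,\qquad V=1+26\sqrt{\delta\kappa}.$$
It suffices to reduce $H$ from $H_0>0$ to $\frac34H_0$ in $\mathcal O(a\kappa)$ rounds.

Let $\beta=H_0/2^{J+1}$. A *state* is a pair $(x,v)$ with $H(x)\le v$. We encode any pair as $p=(13\theta x,v)/\beta$. A move of level $j$ takes a state $p$ to a state $p+2^ju$, and has a *cost* $q\in(0,1]$. Moves are defined recursively.

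*Level 0.* Run gradient descent with unit step size. Stop when $H\le v-\beta$ or when the path has length $2\sqrt\kappa\beta$, shortening the last step if necessary. By (9), the endpoint paired with $v-\beta$ is a state. Set $q=1$. Then $\|u\|\le V$ and $u_{d+1}=-1$.

*Level $j+1$.* Make a level-$j$ move from $p_0$ to $p_1$, with data $(u_1,q_1)$.

- If $q_1>a$, let $(\hat z,\hat v)$ be the pair encoded by $2p_1-p_0$. Put $s=\rho2^j\beta$ and compute $x=\mathrm{Search}(\hat z,\,s/(13\theta),\,\hat v+s)$. If $H(x)\le\hat v+2s$, *jump* to the state $(x,\hat v+2s)$ and set $q=q_1/2$.
- If no jump was made, make a second level-$j$ move from $p_1$, with data $(u_2,q_2)$. Then $u=(u_1+u_2)/2$, and we set $q=(q_1+q_2)/2$.

We make one move of level $J$, starting with $v=H_0$. A level-$j$ move contains exactly $q2^j$ moves of level $0$.

A jump has $u_{d+1}=(u_1)_{d+1}+\rho$ and $\|u-u_1\|\le2\rho\le q/2$. By induction, every move therefore satisfies
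$$-1\le u_{d+1}\le-\frac{1+q}2,\qquad\|u\|\le V+\frac{1-q}2.\tag{10}$$
Thus $v\ge H_0/2$ throughout, and $v\le\frac34H_0$ at the end.

A failed attempt to jump implies $\|u_1-u_2\|>\rho$. Indeed, otherwise the second move would end inside the search ball with $H\le\hat v+s$, and Lemma 7 would have guaranteed the jump.

We claim that every level-$j$ move satisfies
$$\Pi:=\|u\|^2+(V+2)q+q^2+\frac{\rho^2}4\,j\,(q-2a)\le V^2+V+3.\tag{11}$$
This holds at level $0$. For a jump we have $q_1=2q$, so (10) gives
$$\Pi-\Pi_1\le(V+\tfrac12)q-(V+2)q+\rho^2q/4\le0.$$
For two consecutive moves,
$$\Pi-\frac{\Pi_1+\Pi_2}2=-\frac{\|u_1-u_2\|^2}4-(q-q_1)^2+\frac{\rho^2}4(q-2a).$$
The right side is nonpositive after a failed attempt, and also when $q\le2a$. In the remaining case $q_1\le a$ and $q>2a$, so $(q-q_1)^2\ge a^2\ge\rho^2/4$. This proves (11).

At level $J$, inequality (11) gives
$$q\le2a+\frac{256(V^2+V+3)}{a^2J}=\mathcal O(a).$$
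Every full gradient step has length at least $H_0/(2\sqrt\kappa)$, so a level-$0$ move takes $\mathcal O(\kappa/2^J)$ rounds. There are at most $2^J\le\kappa^{1/4}$ searches, each taking $\mathcal O(\sqrt\kappa)$ rounds. The total is $\mathcal O(a\kappa+\kappa^{3/4})=\mathcal O(a\kappa)$. □

### A.5 PROOF OF THEOREM 3 AND THE COROLLARIES

The lower bound in Theorem 3 is (8), applied to the two sets in Assumption 4. For the upper bound, let the designated client act as the server, and relay all messages along shortest paths.

Corollary 1(i) follows from Theorems 1 and 2(b), because $\kappa^{-C/(\delta\kappa)}$ is bounded below when $\delta\kappa=\Omega(\log\kappa)$. The second assertion of Corollary 1(ii) follows from Theorem 1.

For the first assertion, Theorem 2(a) gives the upper bound, and a standard quadratic chain gives the lower bound. Let $q=1-\sqrt{8/\kappa}$, $x_0=1$ and $r_i=x_i-qx_{i-1}$. On $\mathbb R^D$ with $D$ large, let $\varphi_k$ be half the squared distance to the affine space $\{r_i=0:i\equiv k\}$. These functions form a chain with $\delta=0$.

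Their sum $f$ is $\frac12(1-q)^2$-strongly convex, with $f\ge\|r\|^2/4$ and $f(0)=q^2/2$. So the assignment of Section A.3.2 satisfies Assumptions 1–3. On $E_t$ we have $\sum_{i\le t+1}q^{t+1-i}r_i=-q^{t+1}$, and Cauchy–Schwarz gives
$$f\ge\tfrac12(1-q^2)\,q^{2t}f(0).$$
For $\epsilon\le1/\kappa$ and large $\kappa$, the resisting oracle therefore forces $\Omega(\Delta\sqrt\kappa\log(1/\epsilon))$ rounds. This completes Corollary 1 and, together with Theorem 3, proves Corollary 2. □
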